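# Hessian Only Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian aided policy gradient tracks the gradient by integrating stochastic Hessian-vector products, and takes the constant of integration from gradient samples. We ask whether the gradient samples can be dropped altogether. They can, because the return is bounded, and we determine the cost up to logarithmic factors. With $d$ parameters and Hessian samples of bounded norm, the oracle complexity of finding an $\epsilon$-stationary point from curvature alone is $\tilde\Theta(\epsilon^{-4}+\sqrt d\,\epsilon^{-2})$. This is the rate of REINFORCE whenever $d\le\epsilon^{-4}$. If only the second moment of the samples is bounded, the complexity is $\tilde\Theta(d\,\epsilon^{-4})$. Our method also recovers the gradient at any prescribed point, a task for which non-adaptive methods need $\tilde\Omega(d\,\epsilon^{-4})$ samples even under bounded noise.

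## 1. Introduction

Policy gradient methods maximize the expected return $J(\theta)$ of a parameterized policy from sampled trajectories. REINFORCE (Williams, 1992) reaches an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP), meaning $\|\nabla J(\theta)\|\le\epsilon$, after $O(\epsilon^{-4})$ gradient samples. The Hessian Aided Policy Gradient method (HAPG) of Shen et al. (2019) needs only $O(\epsilon^{-3})$ samples. It estimates the gradient at occasional reference points and carries the estimate along the iterates with stochastic Hessian-vector products.

In HAPG, then, gradient samples serve only to fix a constant of integration. *Can the Hessian do the whole job?*

Under the usual hypotheses of non-convex optimization it cannot. The functions $-\|\theta-\theta^*\|^2$ with $\|\theta^*\|\le1$ are smooth and bounded above, and all have the same Hessian. An expected return, however, is bounded on both sides, and two bounded functions with the same Hessian differ by a constant. Curvature therefore determines the policy gradient.

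It does so only through the behavior of $J$ far away, since a slope $\epsilon$ can persist over a distance of order $1/\epsilon$. Exploring that far in all $d$ directions and integrating the noisy Hessian back costs $d/\epsilon^4$ samples. We show that an adaptive method can remove the factor $d$ from this term.

The question concerns the information carried by curvature. It does not offer a way to save trajectories, since a trajectory also yields a gradient sample. Its answer does apply when gradient samples are biased or very heavy-tailed while gradient differences remain reliable.

**Contributions.** Let $J$ take values in $[0,B]$, let $L$ bound the Hessian samples, and put $\kappa:=BL/\epsilon^2$. For $\kappa\gtrsim\sqrt{\log(2d)}$ we prove the following bounds on the number of samples needed to find an $\epsilon$-FOSP with no gradient or value queries.

| Hessian samples | Upper bound | Lower bound |
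|---|---|---|
| norm at most $L$ | $\tilde O(\kappa^2+\kappa\sqrt d)$ | $\Omega(\kappa^2+\kappa\sqrt{d/\log 2d})$ |
| second moment at most $L^2$ | $O(\kappa^2d)$ | $\Omega(\kappa^2d/\log 2d)$ |

The upper bounds use one matrix-vector product per sample, while the lower bounds allow the algorithm to see the whole matrix. The main result is the upper bound in the first row, which covers the estimator of HAPG. It rests on an ascent step whose noise is subtracted from the covariance of a Gaussian smoothing, so that the usual second-order loss vanishes.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For $\Sigma\succeq0$ we write $J_\Sigma(z):=\mathbb E_{v\sim N(z,\Sigma)}J(v)$. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log(2d\kappa)$. We assume $\kappa\ge1$.

## 2. Preliminaries

A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a law $p(\tau;\theta)$ on trajectories $\tau=(s_1,a_1,\dots,s_H,a_H)$. The objective is $J(\theta)=\mathbb E\sum_{h=1}^H\gamma^hr(s_h,a_h)$. Let
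$$\Phi(\theta;\tau):=\sum_{h=1}^H\sum_{i=h}^H\gamma^ir(s_i,a_i)\log\pi_\theta(a_h|s_h).$$
Shen et al. (2019, Eq. 14) show that, for $\tau\sim p(\cdot;\theta)$,
$$\tilde\nabla^2(\theta):=\nabla\Phi(\theta;\tau)\nabla\log p(\tau;\theta)^\top+\nabla^2\Phi(\theta;\tau)\tag{1}$$
is unbiased for $\nabla^2J(\theta)$. They assume $|r|\le r_{\max}$, $\|\nabla\log\pi_\theta\|\le G_1$ and $\|\nabla^2\log\pi_\theta\|\le G_2$. After adding a constant to $J$, the triangle inequality gives $0\le J\le B$ and $\|\tilde\nabla^2(\theta)\|\le L$, where
$$B=\frac{2r_{\max}}{1-\gamma},\qquad L=\frac{r_{\max}(HG_1^2+G_2)}{(1-\gamma)^2}.\tag{2}$$

### 2.1. Gradient Difference Estimator

The correction term of HAPG is $\Delta(\theta,v):=\tilde\nabla^2(\theta+av)\,v$, with $a$ uniform on $[0,1]$. It satisfies
$$\mathbb E\,\Delta(\theta,v)=\nabla J(\theta+v)-\nabla J(\theta),\qquad\|\Delta(\theta,v)\|\le L\|v\|.\tag{3}$$
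Our algorithms access $J$ only through independent calls to $\Delta$.

## 3. Methodology

Translate the initial point to the origin and let $c:=\nabla J(0)$. Once $c$ is known, HAPG can run without ever refreshing its estimate, so the task is to find $c$.

A *sampler* $\xi$ is a procedure that produces i.i.d. random vectors. Its *bias* is $\mathbb E\xi-c$. Gaussian integration by parts gives, for every unit vector $e$ and $Z\sim N(0,I)$,
$$\langle e,\nabla J_{s^2I}(0)\rangle=\frac1s\,\mathbb E\big[(J(sZ)-B/2)\langle e,Z\rangle\big]\le\frac B{2s}.\tag{4}$$
With $s=B/\epsilon$, the sampler $-\Delta(0,sZ)$ therefore has bias at most $\epsilon/2$. Its norm, however, can be of order $\sqrt d\,\kappa\epsilon$. We use this poor sampler to steer a narrower Gaussian to a place where the smoothed gradient is again small. Integrating the Hessian back from there gives a sampler of smaller norm, and we repeat.

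Fix
$$\ell:=\lceil C_0\log(2d\kappa)\rceil,\qquad\alpha:=(2\ell)^{-1/2},\qquad K:=1152\,\kappa\ell^4,\qquad n:=\lceil K^2+K\sqrt d\rceil.$$
The absolute constant $C_0$ is chosen so large that
$$n\le e^{\ell},\qquad4\ell\sqrt\kappa\le e^{\ell},\qquad4\sqrt d\le2^{\ell}.\tag{5}$$
The *probe* $u[z,\Sigma,\rho]$ draws $v\sim N(z,\Sigma)$ and returns $\Delta(0,v)$ if $\|v\|\le2\rho$, and $0$ otherwise. If $\xi$ estimates $c$, then $\xi+u[z,\Sigma,\rho]$ estimates $\nabla J_\Sigma(z)$.

### 3.1. Absorbing the Noise in the Smoothing

These estimates are too noisy for ordinary stochastic ascent. Given a proposed step $\delta$, we instead update
$$z\leftarrow z+w\delta,\qquad\Sigma\leftarrow\Sigma-\delta\delta^\top.$$
If $w$ were standard normal, this would leave $J_\Sigma(z)$ unchanged in expectation. We draw $w$ from the tilted density
$$\phi(w)\big(1+\operatorname{clip}(\alpha w)\big),\tag{6}$$
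where $\phi$ is the standard normal density and $\operatorname{clip}$ is the projection onto $[-1,1]$. The expected gain is then linear in $\delta$, up to a negligible error, so zero-mean noise in $\delta$ causes no loss.

The noise does consume covariance. We freeze any direction in which half of the initial covariance has been used. In frozen directions we keep the old sampler, and in all other directions we replace it.

**Algorithm 1** Pass$(\xi,R,A)$

1. Set $\rho=\frac R{8L\ell}$, $\sigma^2=\frac{\rho^2}{8\ell}$ and $\eta=\frac\sigma{6R\sqrt{n+d}}$.
2. Set $z_0=0$ and $\Sigma_0=\sigma^2\big(AA^\top/\|A\|_F^2+I/d\big)$, omitting the first term if $A=0$.
3. For $t=0,\dots,n-1$:
   - Let $V_t$ be the span of the eigenvectors of $M_t:=I-\Sigma_0^{-1/2}\Sigma_t\Sigma_0^{-1/2}$ with eigenvalue at least $1/2$.
   - Let $P_t$ be the orthogonal projector onto $\Sigma_0^{-1/2}V_t$, and $Q_t=I-P_t$.
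   - Independently draw $\xi_t$ from $\xi$, $u_t$ from $u[z_t,\Sigma_t,\rho]$, and $w_t$ from (6).
   - Set $\delta_t=\eta Q_t(\xi_t+u_t)$, $z_{t+1}=z_t+w_t\delta_t$ and $\Sigma_{t+1}=\Sigma_t-\delta_t\delta_t^\top$.
   - If $\|z_{t+1}\|>\rho$, reset $z_{t+1}=0$.
4. Draw $\bar t$ uniformly from $\{0,\dots,n-1\}$. Return $P_{\bar t}$ and the sampler $P_{\bar t}\,\xi-Q_{\bar t}\,u[z_{\bar t},\Sigma_{\bar t},\rho]$.

The matrix $A$ records what survives of an old sampler. Each pass places half of its covariance on that surviving part, so most of it cannot be frozen again.

**Algorithm 2** Hessian Only Policy Gradient

1. Set $\rho_0=2\sqrt{\ell d}\,B/\epsilon$, $\xi=-u[0,(B/\epsilon)^2I,\rho_0]$, $R=2L\rho_0$ and $R_*=8\ell^2\kappa\epsilon$.
2. While $R\ge R_*$, run the following *stage*:
   - Set $A=I$.
   - Repeat $\ell$ times: $(P,\xi)\leftarrow\text{Pass}(\xi,R,A)$, then $A\leftarrow PA$.
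   - Set $R\leftarrow R/2$.
3. Let $g^0$ be the average of $\lceil R_*^2/\epsilon^2\rceil$ draws from $\xi$.
4. Set $\theta^0=0$ and $T=\lceil\kappa\rceil$. For $t=0,\dots,T-1$:
   - Set $v^t=(\epsilon/L)\,g^t/\|g^t\|$, or $v^t=0$ if $g^t=0$, and $\theta^{t+1}=\theta^t+v^t$.
   - Let $g^{t+1}$ be $g^t$ plus the average of $T$ calls to $\Delta(\theta^t,v^t)$.
5. Return $\bar\theta$, drawn uniformly from $\theta^0,\dots,\theta^{T-1}$.

**Remark 3.1.** Step 4 is a single epoch of HAPG. The whole algorithm runs in polynomial time, but the passes use eigendecompositions and do not share HAPG's linear cost per iteration.

## 4. Convergence Analysis

The analysis uses only two properties of the problem.

**Assumption 4.1** (bounded objective). $J:\mathbb R^d\to[0,B]$ is differentiable.

**Assumption 4.2** (bounded differences). The oracle $\Delta$ satisfies (3), with the norm bound holding almost surely.

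These imply that $\nabla J$ is $L$-Lipschitz. They also imply $\|\nabla J\|\le\sqrt{2BL}$, because a step $\nabla J/L$ increases $J$ by at least $\|\nabla J\|^2/(2L)$.

**Lemma 4.1** (probe). *If $\|z\|\le\rho$ and $\operatorname{tr}\Sigma\le\rho^2/(4\ell)$, then $u=u[z,\Sigma,\rho]$ satisfies*
$$\|u\|\le2L\rho,\qquad\|c+\mathbb Eu-\nabla J_\Sigma(z)\|\le\epsilon/\ell.$$

*Proof.* The first bound follows from (3). Without truncation the mean of $u$ would be exactly $\nabla J_\Sigma(z)-c$, which settles the case $\Sigma=0$. Otherwise $\|v-z\|^2/\operatorname{tr}\Sigma$ is a convex combination of squared standard normals. Jensen's inequality gives
$$\mathbb E\exp\big(\|v-z\|^2/(4\operatorname{tr}\Sigma)\big)\le\sqrt2,$$
so $\mathbb P(\|v\|>2\rho)\le\sqrt2e^{-\ell}$. Truncation therefore moves the mean by at most $2\sqrt{2BL}\cdot\sqrt2e^{-\ell}=4\epsilon\sqrt\kappa\,e^{-\ell}\le\epsilon/\ell$. □

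**Lemma 4.2** (linear gain). *Let $w$ have density (6). Then $|\mathbb Ew|\le\alpha$ and $\mathbb Ew^2=1$. For every fixed $\delta$ with $\delta\delta^\top\preceq\Sigma$,*
$$\mathbb E\,J_{\Sigma-\delta\delta^\top}(z+w\delta)\ge J_\Sigma(z)+\alpha\langle\nabla J_\Sigma(z),\delta\rangle-Be^{-\ell}.$$

*Proof.* Let $Y\sim N(0,1)$. Since $\operatorname{clip}$ is odd, (6) is a probability density with second moment 1. Its mean is $\mathbb E[Y\operatorname{clip}(\alpha Y)]\in[0,\alpha]$.

Put $\psi(y):=J_{\Sigma-\delta\delta^\top}(z+y\delta)\in[0,B]$. Covariances of independent Gaussians add, so $\mathbb E\psi(Y)=J_\Sigma(z)$. Integration by parts gives
$$\mathbb E[Y\psi(Y)]=\mathbb E\psi'(Y)=\langle\nabla J_\Sigma(z),\delta\rangle.$$
Finally, $\mathbb E\psi(w)=\mathbb E[\psi(Y)(1+\operatorname{clip}(\alpha Y))]$. Removing the clip changes this by at most
$$B\alpha\,\mathbb E\big[|Y|\mathbf 1\{|Y|>1/\alpha\}\big]=2B\alpha\phi(1/\alpha)\le Be^{-\ell}.\qquad\square$$

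In the next two lemmas the inputs of Algorithm 1 are fixed and satisfy
$$R\ge R_*,\qquad\|\xi\|\le5R/4\ \text{ almost surely}.\tag{7}$$

**Lemma 4.3** (covariance budget). *Under (7), almost surely, $0\preceq\Sigma_t\preceq\Sigma_0$ for all $t\le n$, and*
$$\sum_{t<n}\|\delta_t\|^2\le\sigma^2/9,\qquad\|P_tA\|_F\le\tfrac12\|A\|_F\quad\text{for all }t<n.$$

*Proof.* Each probe has norm at most $2L\rho=R/(4\ell)$, so
$$\|\delta_t\|^2\le(2\eta R)^2=\frac{\sigma^2}{9(n+d)}.$$
This gives the bound on the sum. Since $\Sigma_0\succeq\sigma^2I/d$, the vector $y_t:=\Sigma_0^{-1/2}\delta_t$ has $\|y_t\|^2\le1/9$.

By construction $\delta_t\perp\Sigma_0^{-1/2}V_t$, that is, $y_t\perp V_t$. Thus $M_{t+1}=M_t+y_ty_t^\top$ is block diagonal with respect to $V_t\oplus V_t^\perp$. The first block is unchanged, and the second has norm at most $1/2+1/9$. By induction from $M_0=0$ we get $0\preceq M_t\preceq I$, which is the claim on $\Sigma_t$.

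For $x=\Sigma_0^{-1/2}y$ with $y\in V_t$,
$$x^\top\Sigma_0x=\|y\|^2\le2y^\top M_ty=2\sum_{j<t}\langle x,\delta_j\rangle^2.$$
Summing over an orthonormal basis of the range of $P_t$ gives $\operatorname{tr}(P_t\Sigma_0)\le2\sigma^2/9$. If $A\ne0$, the left side is at least $\sigma^2\|P_tA\|_F^2/\|A\|_F^2$, which proves the last claim. □

The key fact is that a pass increases the squared bias only additively.

**Lemma 4.4** (bias of one pass). *Under (7), let $b$ be the bias of $\xi$ and $b'$ the bias of the returned sampler. Then*
$$\mathbb E\|b'\|^2\le\|b\|^2+10\epsilon^2/\ell^2.$$

*Proof.* Let $\mathbb E_t$ denote expectation given the history before the draws of step $t$. Define
$$g_t:=c+\mathbb E_tu_t,\qquad m_t:=Q_t(g_t+b),$$
so that $\mathbb E_t\delta_t=\eta m_t$. We have $\|z_t\|\le\rho$ and $\operatorname{tr}\Sigma_t\le2\sigma^2=\rho^2/(4\ell)$. Lemma 4.1 therefore gives $\|g_t-\nabla J_{\Sigma_t}(z_t)\|\le\epsilon/\ell$.

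If $\bar t=t$, the returned sampler has bias
$$b_t=P_t(c+b)-Q_t(g_t-c)-c=P_tb-Q_tg_t.$$
Hence $\|b_t\|^2-\|b\|^2=\|Q_tg_t\|^2-\|Q_tb\|^2$. Expanding $\|Q_tb\|^2=\|m_t-Q_tg_t\|^2$ yields
$$2\langle g_t,m_t\rangle=\|b_t\|^2-\|b\|^2+\|m_t\|^2.\tag{8}$$

Consider the potential
$$U_t:=J_{\Sigma_t}(z_t)-B\|z_t\|^2/\rho^2.$$
It satisfies $U_0\ge0$ and $U_n\le B$. A reset can only increase it, since its value is negative before the reset and nonnegative afterwards. Apply Lemma 4.2 conditionally on $\delta_t$, which Lemma 4.3 permits, and then average over $\delta_t$:
$$\mathbb E_tU_{t+1}-U_t\ge\alpha\eta\langle\nabla J_{\Sigma_t}(z_t),m_t\rangle-Be^{-\ell}-\frac B{\rho^2}\Big(2\alpha\eta\rho\|m_t\|+\mathbb E_t\|\delta_t\|^2\Big).$$
The condition $R\ge R_*$ is equivalent to $B/\rho\le\epsilon/\ell$. The two terms containing $m_t$ therefore sum to at least
$$\alpha\eta\Big(\langle g_t,m_t\rangle-\frac{3\epsilon}\ell\|m_t\|\Big)\ge\frac{\alpha\eta}2\Big(\|b_t\|^2-\|b\|^2-\frac{9\epsilon^2}{\ell^2}\Big),$$
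by (8) and Young's inequality.

Now sum over $t<n$. Each of the two remaining error terms totals at most $B$, by (5) and Lemma 4.3. Thus
$$\mathbb E\|b'\|^2=\frac1n\sum_{t<n}\mathbb E\|b_t\|^2\le\|b\|^2+\frac{9\epsilon^2}{\ell^2}+\frac{6B}{\alpha\eta n}.$$
Since $1/(\alpha\eta)=192L\ell^2\sqrt{n+d}$, the last term equals $(\epsilon^2/\ell^2)\,K\sqrt{n+d}/n$. Our choice of $n$ gives $n^2\ge K^2(n+d)$, so this term is at most $\epsilon^2/\ell^2$. □

**Theorem 4.1.** *Under Assumptions 4.1 and 4.2, Algorithm 2 makes $O(\ell^{12}\kappa^2+\ell^8\kappa\sqrt d)$ calls to $\Delta$, and*
$$\mathbb E\|g^0-\nabla J(0)\|^2\le12\epsilon^2,\qquad\mathbb E\|\nabla J(\bar\theta)\|\le9\epsilon.$$

*Proof.* **Norm of the sampler.** We claim that $\|\xi\|\le R$ almost surely whenever the loop condition is tested. Initially this is Lemma 4.1.

Suppose a stage starts from a sampler $\xi^{(0)}$ with this property. After $j$ passes, a draw from the current sampler equals $A_j\xi^{(0)}$ plus $j$ further terms, where $A_j$ is the current value of $A$. Each further term is, up to sign, a probe multiplied by orthogonal projectors, so it has norm at most $R/(4\ell)$. Since $\|A_j\|\le1$, condition (7) holds in every pass.

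Lemma 4.3 and (5) give $\|A_\ell\|\le\|A_\ell\|_F\le2^{-\ell}\sqrt d\le1/4$. The stage therefore ends with $\|\xi\|\le R/4+R/4$, which proves the claim.

**Number of calls.** Initially $R/R_*\le\sqrt d$, so there are at most $\ell$ stages and $\ell^2$ passes. A draw from any sampler costs at most $\ell^2+1$ calls. Steps 2, 3 and 4 thus cost $O(\ell^4n)$, $O(\ell^6\kappa^2)$ and $O(\kappa^2)$ calls.

**Error of $g^0$.** By (4) and Lemma 4.1, the initial bias is at most $\epsilon/2+\epsilon/\ell\le\epsilon$. Applying Lemma 4.4 conditionally to each pass bounds the expected squared bias of the final sampler by $11\epsilon^2$. That sampler has norm below $R_*$, so the average in Step 3 adds variance at most $\epsilon^2$.

**Ascent.** We follow Shen et al. (2019). The increments of $e^t:=g^t-\nabla J(\theta^t)$ are martingale differences with second moment at most $\epsilon^2/T$. Hence $\mathbb E\|e^t\|^2\le13\epsilon^2$ for $t\le T$. By smoothness,
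$$J(\theta^{t+1})-J(\theta^t)\ge\frac\epsilon L\Big(\|\nabla J(\theta^t)\|-2\|e^t\|-\frac\epsilon2\Big).$$
Summing and taking expectations gives
$$\mathbb E\|\nabla J(\bar\theta)\|\le\frac{BL}{\epsilon T}+2\sqrt{13}\,\epsilon+\frac\epsilon2\le9\epsilon.\qquad\square$$

Running the algorithm with accuracy $\epsilon/27$ and applying Markov's inequality gives the following.

**Corollary 4.1.** *An $\epsilon$-FOSP can be found with probability at least $2/3$ from $\tilde O(\kappa^2+\kappa\sqrt d)$ samples in each of these settings.*

1. *Policy optimization, with $B$ and $L$ as in (2), where each trajectory is used only for one product with the matrix (1).*
2. *Stochastic optimization of $J:\mathbb R^d\to[0,B]$ with $\nabla J=\mathbb E_\zeta\nabla f(\cdot;\zeta)$, where each $f(\cdot;\zeta)$ is $L$-smooth and can be differentiated at two points. No bound on the variance of $\nabla f$ is needed.*

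In the second setting, take $\Delta(\theta,v)=\nabla f(\theta+v;\zeta)-\nabla f(\theta;\zeta)$.

**Proposition 4.1.** *If the norm bound in (3) is weakened to $\mathbb E\|\Delta(\theta,v)\|^2\le L^2\|v\|^2$, then $O(\kappa^2d)$ calls suffice for the error bounds of Theorem 4.1.*

*Proof.* Let $g^0$ be the average of $\lceil\kappa^2d\rceil$ independent copies of $-\Delta(0,(B/\epsilon)Z)$. Its bias is at most $\epsilon/2$ by (4), and its variance is at most $\epsilon^2$. By Jensen's inequality $J$ is still $L$-smooth, and the ascent argument uses only second moments. □

## 5. Lower Bounds

A *Hessian oracle* answers each query $\theta$ with an independent random matrix of mean $\nabla^2J(\theta)$. One query can simulate one call to $\Delta$.

The hard instances are built as follows. Let $\chi$ be the odd $C^2$ function whose derivative is $1$ on $[0,1]$, $\cos^2(\pi(t-1)/4)$ on $[1,3]$, and $0$ beyond. Then $|\chi|\le2$, $|\chi'|\le1$ and $|\chi''|\le1$. For $\Lambda\ge1$ and independent uniform phases $\varphi_i\in[0,2\pi)$, define
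$$F(\theta)=\frac1{\sqrt d}\sum_{i=1}^d\sin(\omega\theta_i+\varphi_i),\qquad J=\frac B2+\frac B4\chi\Big(\frac F\Lambda\Big),\qquad\omega=\frac{80\Lambda\epsilon}B.\tag{9}$$
Then $0\le J\le B$ and $\|\nabla J\|\le20\epsilon$. Put $\mu:=1600\Lambda/\kappa$. Where $|F|\le\Lambda$, the Hessian is diagonal, and
$$\partial_iJ=\frac{20\epsilon}{\sqrt d}\cos(\omega\theta_i+\varphi_i),\qquad\partial_i^2J=-\frac{\mu L}{\sqrt d}\sin(\omega\theta_i+\varphi_i).\tag{10}$$
For every fixed $\theta$, the chain rule and Hoeffding's inequality give
$$\|\nabla^2J(\theta)\|\le\mu L\big(d^{-1/2}+\mathbf 1\{|F(\theta)|>\Lambda\}\big),\qquad\mathbb P(|F(\theta)|>\Lambda)\le2e^{-\Lambda^2/2}.\tag{11}$$

**Theorem 5.1.** *Let $\kappa\ge3200\sqrt{2\log(40d)}$. Suppose a randomized algorithm makes $N$ Hessian queries and returns an $\epsilon$-FOSP with probability at least $2/3$ for every $C^2$ function $J:\mathbb R^d\to[0,B]$.*

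1. *If it succeeds for all oracles with $\|\tilde\nabla^2\|\le L$, then $N=\Omega\big(\kappa^2+\kappa\sqrt{d/\log 2d}\big)$.*
2. *If it succeeds for all oracles with $\mathbb E\|\tilde\nabla^2\|^2\le L^2$, then $N=\Omega(\kappa^2d/\log 2d)$.*

*Proof.* **Terms involving $d$.** Take $\Lambda^2=2\log(40d)$. Then $\mu\le1/2$, so $\|\nabla^2J\|\le L$. Also $\mathbb P(|F(\theta)|>\Lambda)\le1/(20d)$.

We first show that a fixed $\theta$ is an $\epsilon$-FOSP with probability below $1/6$. If it is one and $|F(\theta)|\le\Lambda$, then by (10) at least $3d/4$ indices satisfy $|\cos(\omega\theta_i+\varphi_i)|\le1/10$. Each index does so with probability $(2/\pi)\arcsin(1/10)<0.064$. By Markov's inequality, the total probability is at most $0.05+\frac43\cdot0.064<1/6$.

For $k\in\{1,2\}$, set $q(\theta):=(\|\nabla^2J(\theta)\|/L)^k$. Let the oracle return $\nabla^2J(\theta)/q(\theta)$ with probability $q(\theta)$, and zero otherwise. It is unbiased and satisfies the condition of part $k$.

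Fix the algorithm's random seed. The queries and the output that it produces when all answers are zero do not depend on $\varphi$. A nonzero answer therefore occurs with probability at most $N\sup_\theta\mathbb E_\varphi q(\theta)$. Success with probability $2/3$ requires this quantity to be at least $1/2$. By (11),
$$\mathbb E_\varphi q(\theta)\le2\mu/\sqrt d\quad(k=1),\qquad\mathbb E_\varphi q(\theta)\le3\mu^2/d\quad(k=2).$$
Thus $N\ge\sqrt d/(4\mu)$ in part 1, and $N\ge d/(6\mu^2)$ in part 2.

**The term $\kappa^2$.** Use (9) in dimension one with $\Lambda=1$, viewed as a function of $\theta_1$ on $\mathbb R^d$. Let the oracle return $\pm Le_1e_1^\top$ with the correct mean.

Each sign has mean at most $\mu$ in absolute value, so its Kullback–Leibler divergence from a fair sign is at most $\mu^2$. By the chain rule and Pinsker's inequality, replacing all answers by fair signs changes the success probability by at most $\mu\sqrt{N/2}$. With fair signs the output is independent of $\varphi_1$, and it succeeds with probability $(2/\pi)\arcsin(1/20)<1/6$. Hence $N\ge1/(2\mu^2)=\Omega(\kappa^2)$. □

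**Remark 5.1.** Since $\|\nabla J\|\le20\epsilon$ on these instances, the bounds persist if the algorithm also has a noiseless gradient oracle with bias up to $20\epsilon$: that oracle may always answer zero. These are oracle bounds. They do not constrain a learner who sees whole trajectories.

## 6. Related Work

### 6.1. Stochastic Curvature and Unreliable Gradients

The closest work is Shen et al. (2019), from which we take the estimator (3) and the final ascent. The recursive update goes back to SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018).

For high-dimensional objectives bounded on one side, the optimal rate is $\epsilon^{-4}$ with stochastic gradients (Arjevani et al., 2023) and $\epsilon^{-3}$ when stochastic Hessian-vector products are added (Arjevani et al., 2020). Paczolay et al. (2026) prove a similar separation between one-policy and two-policy feedback in black-box policy optimization. All of these models supply gradient samples. We know of no earlier complexity bound in which both gradients and values are withheld.

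Analyses with biased gradients guarantee stationarity up to a floor set by the bias (Ajalloeian and Stich, 2020; Shyam and Bullins, 2026). For bounded objectives with unbiased curvature, Theorem 4.1 removes this floor, and Remark 5.1 shows that it does so at nearly the least possible cost.

For smooth sample losses whose gradient noise has only a $p$-th moment, $1<p\le2$, Liu et al. (2023) obtain the complexity $\tilde O(\epsilon^{-(2p-1)/(p-1)})$. If the objective is bounded and $d\le\epsilon^{-4}$, Corollary 4.1 improves this exponent for every $p<3/2$.

### 6.2. Smoothing, Localization and Adaptivity

Bounding a derivative by the function and its second derivative is classical (Landau, 1913), and (4) is standard in Gaussian smoothing (Nesterov and Spokoiny, 2017). Moving the mean of a measure by linear tilts while its covariance shrinks is an idea from stochastic localization (Eldan, 2013; Chen and Eldan, 2022). Freezing nearly tight directions is borrowed from discrepancy walks (Lovett and Meka, 2015). We combine these ideas so that the oracle's own noise, whose law is unknown and depends on the query, drives the localization.

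Recovering $\nabla J(0)$ from $\nabla^2J$ is a linear problem. Heinrich (2024) showed that adaptivity can help randomized algorithms for linear problems. Theorem 4.1 and the appendix give an example in which it saves a factor of nearly $d$.

## Conclusion and Future Work

For a bounded objective, the Hessian estimator of HAPG suffices on its own to find a stationary point. The oracle complexity is $\tilde\Theta(\kappa^2+\kappa\sqrt d)$ for samples of bounded norm and $\tilde\Theta(\kappa^2d)$ for samples of bounded second moment. We have not optimized the logarithmic factors. It remains open whether the first rate can be attained in linear time per sample, and what the optimal rate is for exact, Lipschitz-continuous Hessians.

## 7. Appendix

### 7.1. Why Adaptivity Is Needed

The estimator in Proposition 4.1 chooses its query points in advance. It is nearly optimal among such estimators, even when the Hessian samples are bounded.

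**Proposition 7.1.** *Let $\Lambda^2=2\log(80d\kappa^2)$ and $\kappa\ge3200\Lambda$. Suppose an estimator $\hat c$ chooses its $N$ query points before seeing any answer. If $\mathbb E\|\hat c-\nabla J(0)\|^2\le\epsilon^2$ for every $C^2$ function $J:\mathbb R^d\to[0,B]$ and every Hessian oracle with $\|\tilde\nabla^2\|\le L$, then $N=\Omega(\kappa^2d/\Lambda^2)$.*

*Proof.* Use (9), and suppose that $N\le d/(200\mu^2)$. In particular $N\le d\kappa^2$. Where $|F|\le\Lambda$, let the oracle return a diagonal matrix with independent entries $\pm L$ and the means in (10). Elsewhere let it return the exact Hessian.

Consider an ideal experiment in which the diagonal rule is used at every query and the target is $c_i^*=20\epsilon\cos(\varphi_i)/\sqrt d$. The query points are independent of $\varphi$. By (11) and a union bound over them and the origin, the real and ideal experiments can be coupled to agree with probability at least $0.95$.

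In the ideal experiment, replace the $i$-th diagonal entry of every answer by $L$ times a fair sign. By Pinsker's inequality, this changes the joint law by at most $\sqrt{N\mu^2/(2d)}\le0.05$ in total variation. It also makes $\hat c_i$ independent of $\varphi_i$. Any interval of length $0.4$ contains $\cos\varphi_i$ with probability at most $\arccos(0.6)/\pi<0.3$. Hence, in the ideal experiment,
$$\mathbb P\big(|\hat c_i-c_i^*|\le4\epsilon/\sqrt d\big)\le0.35.$$

The event $\|\hat c-c^*\|\le2\epsilon$ forces this inequality for at least $3d/4$ indices, so it has probability at most $0.47$. In the real experiment, therefore, $\mathbb P(\|\hat c-\nabla J(0)\|\le2\epsilon)\le0.52$. The assumed error bound and Markov's inequality make this probability at least $3/4$, a contradiction. □
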